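# Marginalising in the Fast Product Format: Decision Trees and Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris's junction tree architecture multiplies potentials in the fast product format (FPF) but leaves that format, at exponential cost, in order to marginalise. This paper asks when an exact marginal is still compact in FPF. We consider strictly positive potentials on binary variables and measure compactness by order, the size of the largest set on which the FPF is non-trivial.

If a potential has order at most $d$ both before and after one variable is summed out, then the conditional distribution of that variable is a decision tree of depth $O(d^9)$ and depends on $O(2^d)$ variables. Conversely, depth $d$ suffices to keep the order at most $d$, and the bound $O(2^d)$ is optimal. The result extends, with a larger exponent and constants, to any fixed number of summed variables. If every marginal has order at most $d$, then the potential has a junction tree whose width is bounded in terms of $d$ alone.

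## 1 Introduction

The architecture of Pasteris [1] stores a product of small factors in FPF, where it takes about as much space as the factors themselves. To compute marginals it converts the product to a second format. The conversion visits every labelling of a vertex of the junction tree, however small the factors are. It is therefore natural to ask when marginals stay small in FPF, as an architecture using this format alone would require.

One sufficient condition is context-specific independence [2]: the conditional distribution of the summed variable is given by a shallow decision tree. There could be many others, since the entries of a potential are arbitrary real numbers and can be tuned to make interactions cancel. We show that, for strictly positive binary potentials and up to a polynomial in the order, there are no others. The proof is arithmetic. FPF is defined by multiplication and division alone, so its sparsity is visible to every absolute value on a number field, including the $p$-adic ones.

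Section 2 fixes notation. Section 3 states the results and compares them with earlier work. Section 4 reduces the main theorem to a statement about linear independence, which section 5 proves. Section 6 treats potentials all of whose marginals have low order. Section 7 shows why the hypotheses are needed.

## 2 Definitions

### 2.1 Polynomials

Let $X$ be a finite set of variables. We identify a subset $x\subseteq X$ with its indicator vector and write $\oplus$ for symmetric difference. A *subcube* is obtained by fixing the values of some variables.

A function $f$ from the power set $\mathcal P(X)$ to a real vector space is uniquely a multilinear polynomial. Its *monomials* are the sets of variables with non-zero coefficient. If $f$ is not constant, its *maxonomials* are its monomials of largest cardinality. Its *spread* $\nu(f)$ is the largest number of pairwise disjoint maxonomials, and constants have spread $0$. We use two immediate facts:

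- **(F1)** Fixing variables outside a maxonomial leaves it a maxonomial.
- **(F2)** Fixing a set of variables that meets every maxonomial lowers the degree.

A *decision tree* queries variables adaptively and has a constant at each leaf. A function computed in depth $D$ has degree at most $D$.

### 2.2 Potentials

A *potential* on $X$ is a function $\Psi:\mathcal P(X)\to(0,\infty)$. For $U\subseteq X$ and $W=X\setminus U$, the *marginal* on $W$ is
$$\Psi^{\downarrow W}(x):=\sum_{u\subseteq U}\Psi(x\cup u).$$
The *conditional table* of $U$ maps $x\subseteq W$ to the vector with entries $\pi_u(x):=\Psi(x\cup u)/\Psi^{\downarrow W}(x)$, for $u\subseteq U$.

### 2.3 The Fast Product Format

The FPF of $\Psi$ is
$$\Psi'(Y):=\prod_{Z\subseteq Y}\Psi(Z)^{(-1)^{|Z|}}.\tag{1}$$
The *order* of $\Psi$ is the largest $|Y|$ with $\Psi'(Y)\ne1$, or $0$ if there is none. By Möbius inversion, $(-1)^{|Y|}\ln\Psi'(Y)$ is the coefficient of $Y$ in $\ln\Psi$. The order is hence the degree of $\ln\Psi$.

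### 2.4 Graphs

The *graph* of $\Psi$ joins two variables if some monomial of $\ln\Psi$ contains both. Equivalently, their $2\times2$ table is invertible for some values of the other variables. We write $N[D]$ for a set $D$ together with its neighbours. Each monomial is a clique, so a path decomposition of this graph is a junction tree on which $\Psi$ factorises.

## 3 The Problem and Results

The problem is to describe the potentials of low order whose marginals also have low order. We first consider a single marginal.

**Theorem 1.** *Let $\Psi$ be a potential on $X$ of order at most $d$, where $d\ge1$. Let $U\subseteq X$ be non-empty and let $q:=2^{|U|}$. There is a constant $C_q$, depending only on $q$, such that if $\Psi^{\downarrow X\setminus U}$ has order at most $d$ then the conditional table of $U$*

*(a) is computed by a decision tree of depth at most $C_q\,d^{5q-1}$, and*

*(b) depends on at most $C_q\,2^d$ variables.*

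*Conversely, if the table is computed in depth $D$ then $\Psi^{\downarrow X\setminus U}$ has order at most $\max(d,D)$.*

The data structure of [1] stores an FPF on a family of sets closed under taking subsets, so $s$ stored entries allow order at most $\log_2s$. Hence, if a potential fits in $s$ entries before and after one variable is summed out, the conditional table has depth $O(\log^9s)$. A bound exponential in $d$ would say nothing here.

**Corollary 2.** *List the variables as $v_1,\dots,v_n$. Let $d$ be the largest order of a marginal of $\Psi$ on an initial segment. Let $D$ be the largest decision tree depth needed for the conditional distribution of some $v_i$ given its predecessors. Then $d\le D+1$ and $D=O(d^9)$.*

So variables can be eliminated at low order precisely when, up to a polynomial, the model is a Bayesian network with shallow trees as its tables. Such networks can have unbounded treewidth. That is no longer possible if every marginal must have low order.

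**Theorem 3.** *For every $d$ there is a $w(d)$ with the following property. If all marginals of a potential $\Psi$, including $\Psi$ itself, have order at most $d$, then the graph of $\Psi$ has pathwidth at most $w(d)$.*

The closest earlier results are as follows:

- **Boolean functions.** A Boolean function $g$ of degree $d$ has decision tree depth polynomial in $d$ [3], indeed $O(d^3)$ [4], and depends on $O(2^d)$ variables [5]. These results concern the special tables $((1+g)/3,(2-g)/3)$, and their proofs use the gap between the two values of $g$. Theorem 1 assumes nothing about the number or separation of the values.
- **Marginals of log-linear models.** Asmussen and Edwards [6] characterise collapsibility of whole models, which leaves aside cancellation at particular parameters. Montúfar and Rauh [7] study which interactions can be created by summing out a variable with pairwise interactions. Theorem 1 limits how many can vanish, at every order and every parameter value.
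- **Order one.** Here potentials are product tensors, and Lovitz and Petrov [8] give sharp bounds on linear relations among them. Theorem 4 below covers all orders, with a worse dependence on the number of terms.

The following example shows that part (b) is optimal up to the constant. Take a complete decision tree of depth $d-1$, with distinct variables at its internal vertices and distinct numbers in $(0,1)$ at its leaves. Use it as the probability that a new variable $v$ equals $1$, and let $\Psi$ be this conditional distribution. Then $\Psi$ has order at most $d$, summing out $v$ gives the constant $1$, and the table depends on $2^{d-1}-1$ variables.

We do not claim that the exponent in part (a) is optimal, and we give no explicit bound on $w(d)$.

## 4 Overview of the Proof

In this section we derive theorem 1 from the following theorem. For $r\ge2$ and $d\ge1$ let
$$M(r,d):=(2r)^{12r}d^{5r-8}.$$

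**Theorem 4.** *Let $A_1,\dots,A_r$ be potentials on $X$ of order at most $d$, with $\nu(\ln A_j-\ln A_k)\ge M(r,d)$ for all $j\neq k$. Then they are linearly independent over $\mathbb R$.*

*Proof of theorem 1(a).* Let $r:=q+1$. The $q$ potentials $\pi_u$ and the constant $1$ have order at most $d$ and satisfy $\sum_u\pi_u-1=0$. We build the tree by repeating the following steps on the current subcube:

1. Divide the $r$ potentials into classes of mutually proportional ones. If there is one class then the table is constant, so stop.
2. Otherwise, collecting terms gives a linear relation among representatives of the classes. It is non-trivial, because a class not containing the constant $1$ has a positive coefficient. By theorem 4, two representatives have a non-constant log-ratio $f$ with $\nu(f)<M(r,d)$.
3. Query all variables in a maximal disjoint family of maxonomials of $f$.

Step 3 makes at most $dM(r,d)$ queries and, by (F2), lowers the degree of $f$. The degrees of the pairwise log-ratios never rise and initially sum to at most $r^2d$. The depth is therefore at most
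$$D_d:=r^2d^2M(r,d)=r^2(2r)^{12r}d^{5q-1}.\qquad\square$$

*Proof of theorem 1(b).* We use the weights of Chiarelli, Hatami and Saks [5]. Consider all vector-valued functions $F=(\ln\pi_u)_u$ with $q$ entries and $\sum_u\pi_u=1$. This class is closed under fixing variables. Put $\omega_i(F):=2^{-k}$, where $k$ is the largest cardinality of a monomial containing $i$, and put $\omega_i(F):=0$ if there is none.

Let $F_0,F_1$ be obtained by fixing a variable $j\ne i$. Then
$$\omega_i(F)\le\tfrac12\big(\omega_i(F_0)+\omega_i(F_1)\big).\tag{2}$$
Indeed, if both depend on $i$ then neither has a larger $k$ than $F$. If exactly one does, then $F=(1-x_j)F_0+x_jF_1$ shows that its $k$ is smaller by one. If neither does, both sides vanish.

Let $\Omega_d$ be the supremum of $\sum_i\omega_i(F)$ over members of degree at most $d$, so $\Omega_0=0$. Suppose $F$ has degree $d\ge1$. By (F1), the variables on any root-to-leaf path of the tree above meet every maxonomial. Keep those that lie in a maxonomial. There are at most $D_d$ of them, each of weight $2^{-d}$.

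Fixing them and using (2) and (F2) gives $\Omega_d\le D_d2^{-d}+\Omega_{d-1}$. Hence $\Omega_d\le\sum_{k\ge1}D_k2^{-k}$, which is finite and depends only on $q$. Every variable on which $F$ depends has weight at least $2^{-d}$, which proves (b). $\square$

The converse in theorem 1 follows from $\ln\Psi^{\downarrow X\setminus U}(x)=\ln\Psi(x)-\ln\pi_\emptyset(x)$.

For corollary 2, apply theorem 1(a) to consecutive marginals. In the other direction, each of these marginals is a constant times a product of conditional distributions, each computed in depth $D+1$.

## 5 Details of the Proof

In this section we prove theorem 4. Given a linear relation, we look at the point where its terms have the greatest height. Points near it first show that this height is bounded, and then give a contradiction.

### 5.1 Polynomials on the Cube

We start with a vector-valued form of the block sensitivity bound of [3].

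**Lemma 5.** *Let $F:\mathcal P(X)\to\mathbb R^N$ have degree at most $d$, with $\|F\|_1\le\rho$ everywhere. Let $x\subseteq X$, let $B_1,\dots,B_K\subseteq X$ be disjoint, and put $g_k:=F(x\oplus B_k)-F(x)$. Then:*

*(i) $\|\sum_{k\in S}g_k\|_1\le2d^2\rho$ for every set $S$ of indices;*

*(ii) $\frac1K\sum_k\|g_k\|_1\le7d^2\rho/\sqrt K$.*

*Proof.* For $z\in\{0,1\}^K$ let $G(z):=F(x\oplus\bigcup_{z_k=1}B_k)$. This has degree at most $d$. On $[0,1]^K$ its multilinear extension is an average of its values, so has norm at most $\rho$. The polynomial $t\mapsto G(t\mathbf 1_S)$ has derivative $\sum_{k\in S}g_k$ at $0$. Markov's inequality states that $|P'(0)|\le2d^2\max_{[0,1]}|P|$ for real $P$ of degree at most $d$. Applying it after each linear functional of norm one gives (i).

By (i), every signed sum of the $g_k$ has norm at most $4d^2\rho$. For real $\alpha_k$ and $\xi=\sum_k\pm\alpha_k$ with independent uniform signs, we have $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give
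$$\mathbb E|\xi|\ge(\mathbb E\xi^2/3)^{1/2}\ge(3K)^{-1/2}\sum_k|\alpha_k|.$$
Summing over the $N$ coordinates gives (ii), since $4\sqrt3<7$. $\square$

The next lemma uses the extremal point argument of Kothari, Kovacs-Deak, Wang and Yang [9].

**Lemma 6.** *Let $g,f$ be real functions on $\mathcal P(X)$. If $g\not\equiv0$ has degree at most $e$ and $\nu(f)>2e^2$, then $gf\not\equiv0$.*

*Proof.* Suppose $gf\equiv0$ and let $x$ maximise $|g|$, so that $f(x)=0$. By (F1), each of $\nu(f)$ disjoint maxonomials contains a set $B_k$ with $f(x\oplus B_k)\ne0$. Then $g(x\oplus B_k)=0$, and lemma 5(i) gives $\nu(f)|g(x)|\le2e^2|g(x)|$, a contradiction. $\square$

**Lemma 7.** *Let $a_1,\dots,a_r$ be real functions of degree at most $d$ whose pairwise differences have spread at least $d^2r^4$. Then there are points $x^1,\dots,x^r$ for which $t\mapsto\det(e^{ta_j(x^i)})_{i,j}$ is not identically zero.*

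*Proof.* We choose the points in turn, keeping the leading minors non-zero as functions of $t$. With $x^s=x$, the $s$-th leading minor is $\sum_{j\le s}\gamma_j(t)e^{ta_j(x)}$. Here the $\gamma_j$ are exponential sums independent of $x$, and $\gamma_s\not\equiv0$.

For each non-zero $\gamma_j$ let $\mu_j$ be its largest exponent. Multiply together the functions $a_j+\mu_j-a_k-\mu_k$ over pairs $j<k$ of such indices. Every partial product has degree at most $dr^2/2$, so by repeated use of lemma 6 the product is non-zero at some $x$. At this $x$ the largest exponent of the minor occurs exactly once and cannot cancel. $\square$

**Lemma 8.** *Suppose that each of at most $r^2$ functions has degree at most $d$ and spread at least $dr^2Km$. Then there are disjoint sets $G_1,\dots,G_K$ such that, for each $k$, all the functions retain spread at least $m$ when the variables outside $G_k$ are fixed.*

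*Proof.* Greedily choose $Km$ maxonomials of each function, all pairwise disjoint. Before each choice fewer than $dr^2Km$ variables have been used, so a choice is available. Give each $G_k$ exactly $m$ of the chosen maxonomials of each function, and apply (F1). $\square$

### 5.2 Heights

We recall some standard facts [10, chapter 1]. A number field $\mathbb K$ has absolute values $|\cdot|_v$, each extending the usual or a $p$-adic absolute value of $\mathbb Q$, and weights $n_v>0$. The weights of the extensions of any one absolute value sum to $1$. For $\alpha\neq0$, all but finitely many $|\alpha|_v$ equal $1$, and the *product formula* $\sum_vn_v\ln|\alpha|_v=0$ holds.

For $y\in\mathbb K^r$ with non-zero entries define
$$h(y):=\sum_vn_v\ln\max_j|y_j|_v,\qquad\lambda(y):=\big(n_v\ln|y_j/y_1|_v\big)_{v,j}.$$
Both are unchanged by scaling $y$, and $\lambda$ turns entrywise products into sums. The *height* $h$ satisfies
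$$h(y)\le\tfrac12\|\lambda(y)\|_1\le r\,h(y).\tag{3}$$
To see this, scale so that $y_1=1$ and write $\ln^+:=\max(\ln,0)$. Then $h(y)=\sum_vn_v\max_j\ln^+|y_j|_v$, while the product formula gives $\frac12\|\lambda(y)\|_1=\sum_vn_v\sum_j\ln^+|y_j|_v$.

The next lemma contains two classical devices: the determinant estimate used for unit equations (see [11]) and the congruence idea of Dobrowolski [12].

**Lemma 9.** *Let $b,y^1,\dots,y^r\in\mathbb K^r$ have non-zero entries.*

*(i) If $y^1,\dots,y^{r-1}$ are linearly independent and orthogonal to $b$, then $h(b)\le\sum_{i<r}h(y^i)+\ln r!$.*

*(ii) If $\det(y^i_j)=0$ and $p$ is a prime with $p\sum_ih(y^i)<\ln(p/r!)$, then $\det((y^i_j)^p)=0$.*

*Proof.* (i) The vector $b$ is proportional to the vector of signed maximal minors. At each $v$, a minor is bounded by $\prod_{i<r}\max_j|y^i_j|_v$, with an extra factor of at most $r!$ if $v$ is Archimedean. Take logarithms and sum with weights $n_v$.

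(ii) Put $\delta:=\det((y^i_j)^p)$. As a polynomial in the entries, $\delta-\det(y^i_j)^p$ has integer coefficients divisible by $p$ and is homogeneous of degree $p$ in each row. Hence
$$|\delta|_v\le\epsilon_v\prod_i\max_j|y^i_j|_v^p,$$
where $\epsilon_v$ is $1/p$ for $p$-adic $v$, is $r!$ for Archimedean $v$, and is $1$ otherwise. If $\delta\ne0$, the product formula gives $0\le\ln(r!/p)+p\sum_ih(y^i)$, contrary to the hypothesis. $\square$

### 5.3 From a Relation to Bounded Height

We prove theorem 4 by induction on $r$. For $r=2$ the potentials are not proportional, so the claim holds. Let $r\ge3$ and suppose that $\sum_jc_jA_j=0$ is a non-trivial relation. By induction every $c_j$ is non-zero.

We may assume that the $c_j$ and all values $A_j(x)$ lie in a number field $\mathbb K\subset\mathbb R$. To justify this, consider the following conditions:

- the relation, together with $c_j\ne0$ and $A_j(x)>0$;
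- $A'_j(Y)=1$ whenever $|Y|>d$;
- for each $j,k,Y$, whichever of $A'_j(Y)=A'_k(Y)$ and $A'_j(Y)\ne A'_k(Y)$ holds.

They form a finite system of polynomial equations and inequalities over $\mathbb Z$. By Tarski's transfer principle it has a solution in real algebraic numbers. The last group of conditions preserves all the spreads.

Let $b(x):=(c_jA_j(x))_j$. Choose $x_0$ maximising $h(b(x))$ and call the maximum $H$. Put $y(x):=(A_j(x)/A_j(x_0))_j$. Then
$$b(x_0)\cdot y(x)=0\quad\text{for all }x.\tag{4}$$

Applying $\ln|\cdot|_v$ to (1) shows that $x\mapsto\ln|A_j(x)|_v$ has degree at most $d$ for every $v$. So $F(x):=\lambda(b(x))$ has degree at most $d$, and only finitely many of its coordinates are non-zero. We have $\|F\|_1\le2rH$ by (3), and $F(x)-F(x_0)=\lambda(y(x))$.

Given disjoint sets $G_1,\dots,G_K$, let $\mathcal C_k$ be the subcube of points agreeing with $x_0$ outside $G_k$. Suppose we pick a list of $s\le r$ points from each $\mathcal C_k$. Apply lemma 5(ii) to the $i$-th points of the lists, sum over $i$ and use (3). It follows that one of the lists $x^1,\dots,x^s$ satisfies
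$$\sum_ih(y(x^i))\le7r^2d^2H/\sqrt K.\tag{5}$$

Now apply lemma 8 to the pairwise log-ratios, with $K=(14r^2d^2)^2$ and $m=M(r-1,d)$. This is allowed because
$$dr^2Km=196r^6d^5M(r-1,d)\le M(r,d).$$
By induction, $A_1,\dots,A_{r-1}$ are linearly independent on each $\mathcal C_k$. Each $\mathcal C_k$ therefore contains $r-1$ points whose vectors $y(x)$ are independent. By (4), (5) and lemma 9(i), $H\le H/2+\ln r!$. Hence
$$H\le2\ln r!\le2\,r!.\tag{6}$$

### 5.4 From Bounded Height to a Contradiction

Apply lemma 8 again, with $K=(224r^2(r!)^3d^2)^2$ and $m=d^2r^4$. This is allowed because, for $r\ge3$,
$$dr^2Km=224^2r^{10}(r!)^6d^7\le M(r,d).$$
By lemma 7, each new $\mathcal C_k$ contains points $x^1,\dots,x^r$ for which
$$E(t):=\det\big(y_j(x^i)^t\big)_{i,j}$$
is not identically zero. By (5) and (6), one of these lists has $\sum_ih(y(x^i))\le(4\,r!)^{-2}$. Fix that list. By (4), $E(1)=0$.

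For $n\ge2$ the $n$-th prime lies in $(n,n^2]$. So there are at least $r!$ primes $p$ with $3\,r!<p\le(4\,r!)^2$. Each satisfies
$$p\sum_ih(y(x^i))\le1<\ln(p/r!),$$
so $E(p)=0$ by lemma 9(ii). But $E$ is a non-zero real exponential sum with at most $r!$ terms. By Rolle's theorem it has fewer than $r!$ real zeros. This contradiction proves theorem 4. $\square$

## 6 When Every Marginal Has Low Order

In this section we prove theorem 3. To *reduce* a variable is to fix it to $0$, fix it to $1$, or sum it out. A *minor* is the result of reducing some variables.

Reductions of distinct variables commute and never join two components of the graph. Fixing a variable creates no edges. Reducing variables in a set $D$ acts only on the factors meeting $D$, which gives:

- **(F3)** Reducing variables in $D$ neither creates nor destroys an edge with an end outside $N[D]$.

The neighbours of a variable are exactly the variables on which its conditional table depends. So under the hypothesis of theorem 3, theorem 1(b) bounds the degree in the graph of every minor by an integer $\beta=O(2^d)$. We show that large pathwidth contradicts this.

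### 6.1 Keeping Variables Connected

The first lemma rests on a known test for factorising multilinear polynomials (see [13]).

**Lemma 10.** *If $a,a'$ are connected in the graph of $\Psi$, then any other variable $z$ has a reduction that keeps them connected.*

*Proof.* Write
$$g:=\sum_x\Psi(x)\prod_{i\in x}t_i=g_{00}+t_ag_{10}+t_{a'}g_{01}+t_at_{a'}g_{11},$$
where the $g_{ij}$ involve neither $t_a$ nor $t_{a'}$. Put $\Delta:=g_{00}g_{11}-g_{01}g_{10}$.

If $a,a'$ are disconnected then $\Delta=0$. Conversely, if $\Delta=0$, unique factorisation gives polynomials with $g_{ij}=\alpha_i\gamma_j$. Then $g=(\alpha_0+t_a\alpha_1)(\gamma_0+t_{a'}\gamma_1)$. Since $g$ is multilinear, the two factors use disjoint variables, so $a,a'$ are disconnected.

Now $\Delta$ has degree at most two in $t_z$. Its constant coefficient, its coefficient of $t_z^2$ and its value at $t_z=1$ are the corresponding polynomials for the three reductions. They cannot all vanish. $\square$

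**Lemma 11.** *Partition $X$ into $L,D,R$, where $L$ and $R$ induce connected subgraphs. Suppose that $S\subseteq D$ meets every path from $L$ to $R$ and has no neighbour in $L\cup R$. Let $a\in L$ and $a'\in R$ be connected. Then for some $z\in S$ there is a minor on $L\cup\{z\}\cup R$ in which $a,a'$ are connected and no edge joins $L$ to $R$.*

*Proof.* By lemma 10 we can reduce all of $S$ while keeping $a,a'$ connected. Do so with as few summed variables as possible. At least one variable $z$ is summed, since $S$ separates $L$ from $R$. Let $\Phi$ be the result of all these reductions except that of $z$.

By minimality, fixing $z$ in $\Phi$ to either value disconnects $a$ from $a'$. By (F3), $L$ and $R$ each stay connected, so they then lie in different components.

Choose reductions of $D\setminus S$ that keep $a,a'$ connected when $z$ is summed out, and apply them to $\Phi$. In the result $a,a'$ are connected. No edge joins $L$ to $R$, since there is none for either value of $z$. $\square$

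Call a pair of positive $2\times2$ matrices a *switch* if they are not proportional and at least one is invertible.

**Lemma 12.** *Let $s,c_1,c_2$ be distinct variables in one component. Then for some $i$ and some third variable $w$ there is a minor on $\{s,c_i,w\}$ whose tables on $(s,c_i)$ for $w=0$ and $w=1$ form a switch.*

*Proof.* Consider the marginal on $\{s,c_1,c_2\}$. If its graph is connected, take $c_i$ adjacent to $s$ and let $w$ be the remaining variable.

Otherwise the marginal on some $\{s,c_i\}$ is a singular table. By lemma 10, some minor on $\{s,c_i\}$ is an invertible table. Vary the values of the variables fixed in that minor. The resulting tables sum to the singular one, so they are not all proportional. Starting from the invertible table, change one value at a time until a table not proportional to it appears. The last step gives a switch, with $w$ the variable changed. $\square$

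### 6.2 From Large Pathwidth to Large Degree

A *fat copy* of a tree in a graph consists of non-empty connected vertex sets $Q_\tau$, one for each vertex and each edge $\tau$ of the tree. We require that $Q_\tau\cup Q_\sigma$ is connected when $\tau,\sigma$ are *incident*, meaning an edge and one of its ends. All other pairs must be at distance more than $3$.

We use the following theorem of Nguyen, Scott and Seymour [14]. For every finite tree there is a $\kappa$ such that every connected graph without a fat copy of it has a map $\varphi$ into a graph of line-width at most $\kappa$ satisfying
$$\operatorname{dist}(\varphi u,\varphi v)\le\kappa\operatorname{dist}(u,v)+\kappa,\qquad\operatorname{dist}(u,v)\le\kappa\operatorname{dist}(\varphi u,\varphi v)+\kappa.$$
Line-width is pathwidth with the bags indexed by any linear order.

For a finite graph of degree at most $\beta$, such a map bounds the pathwidth. Replace each bag by the vertices whose images lie within distance $2\kappa$ of it. Adjacent vertices then share a bag, and the bags containing a given vertex are consecutive because balls are connected. Each new bag is a union of at most $\kappa+1$ sets of diameter at most $4\kappa^2+\kappa$, so its size is bounded in terms of $\kappa$ and $\beta$.

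*Proof of theorem 3.* Let $\ell:=2\beta+1$. Let $T$ be the tree whose root has one child, whose other internal vertices have two children, and whose root-to-leaf paths each pass $\ell$ branching vertices. Replace every edge of $T$ by a path of four edges. By the discussion above, applied to each component, it suffices to rule out a fat copy of this subdivided tree. Suppose there is one.

Put $X_\tau:=N[Q_\tau]$ and fix to $0$ all variables outside these sets. Monomials meeting a $Q_\tau$ survive, so each $X_\tau$ and the whole graph are connected. Two of the sets $X_\tau$ meet, or are joined by an edge, only if their indices are incident.

*Step 1: one variable for each edge of $T$.* Treat the edges of $T$ in turn. The interior of an edge carries seven sets, which we call $X_{-3},\dots,X_3$. Put
$$S:=X_0,\qquad D:=(X_{-1}\cup X_0\cup X_1)\setminus(X_{-2}\cup X_2),$$
and let $L,R$ be the remaining variables on the two sides. The set $L$ is connected, because the graph is connected and every edge leaving $L$ starts in the connected set $X_{-2}$. The same holds for $R$.

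Apply lemma 11 with $a\in Q_{-3}$ and $a'\in Q_3$. This replaces $D$ by a single variable $z$ separating the two sides. The set $N[D]$ avoids every $X_\tau$ other than $X_{-2},\dots,X_2$, so by (F3) the edges meeting those other sets are unchanged. Their variables therefore remain connected to $a$ or $a'$, through $X_{-3}$ or $X_3$. Fix any variables of $X_{\pm2}$ outside the component of $a$. The graph is connected again, and the sets on the other edges of $T$ are untouched.

At the end we have a connected minor with a variable $z_e$ for each edge $e$ of $T$. Its other variables form mutually non-adjacent regions, one for each vertex of $T$. The neighbours of $z_e$ lie in the regions at the ends of $e$.

*Step 2: a chain of switches.* For a branching vertex $t$, let $\Phi_t$ be obtained by fixing to $0$ everything except its region and its three variables $z_e$. These three variables are connected in $\Phi_t$, because paths between them stay in the region and monomials meeting the region survive.

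Let $s_0$ be the variable of the root edge. Given $s_{i-1}$, apply lemma 12 to $\Phi_t$ at the vertex $t$ below it, with $c_1,c_2$ the variables of the two child edges. This selects the next variable $s_i$, a variable $w_i$, and reductions of the other variables of $\Phi_t$. Continue for $\ell$ steps, and fix to $0$ all variables outside the visited potentials $\Phi_t$.

The result is the product of those potentials, up to factors that each depend on a single $s_i$. The selected reductions act on disjoint sets of variables. Performing them and summing out $s_1,\dots,s_{\ell-1}$ leaves a minor whose table on $(s_0,s_\ell)$ is a matrix product
$$T_1(w_1)\,T_2(w_2)\cdots T_\ell(w_\ell).$$
Each pair $T_i(0),T_i(1)$ is a switch, since absorbing positive diagonal factors preserves switches.

For a given $i$, set every other $w_j$ so that its matrix is invertible. The two values of $w_i$ then give non-proportional products, so $w_i$ is adjacent to $s_0$ or $s_\ell$. Hence $\ell\le2\beta$, a contradiction. $\square$

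## 7 A Note on the Hypotheses

**Zeros.** Theorem 1 fails if factors may vanish. Use pairwise factors to forbid any two of $x_1,\dots,x_n$ from both being $1$, and multiply by $\prod_i2^{x_vx_i}$ for a further variable $v$. On the support, summing out $v$ gives $2(3/2)^{|x|}$, so the marginal is again a product of pairwise factors. The conditional probability of $x_v=1$ is $1/2$ at $x=\emptyset$ and $2/3$ at each singleton, which needs depth $n$.

**Complex values.** Theorem 1 also fails for non-zero complex factors. The function $A(x)=\frac{1+i}{2}(-i)^{|x|^2}$ is a product of pairwise factors and satisfies $A+\bar A=1$, yet it determines the parity of $|x|$. Taking $A$ and $\bar A$ as the values at $x_v=0$ and $x_v=1$ gives a counterexample of order three.

**More than two states.** Theorem 3 fails for four-state variables. Put a variable on each edge of a cubic graph, whose value is one end of the edge together with a sign. For a vertex $u$, let $\chi_u$ be the product of the three incident signs if all three edges choose $u$, and $0$ otherwise. Let $\Psi:=\prod_u(1+\chi_u/2)$.

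Adjacent vertices have $\chi_u\chi_{u'}=0$, and $\chi_u$ sums to zero over each of its variables. So, up to a constant, summing out an edge deletes the factors at its ends. Every marginal is therefore a product of three-variable factors. The graph of $\Psi$ is the line graph of an arbitrary cubic graph, so its treewidth is unbounded.

## References

1. S. Pasteris: A Time and Space Efficient Junction Tree Architecture. arXiv:1308.0187.
2. C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller: Context-Specific Independence in Bayesian Networks. UAI, 1996.
3. N. Nisan and M. Szegedy: On the Degree of Boolean Functions as Real Polynomials. Computational Complexity, 1994.
4. G. Midrijanis: Exact Quantum Query Complexity for Total Boolean Functions. 2004.
5. J. Chiarelli, P. Hatami and M. Saks: An Asymptotically Tight Bound on the Number of Relevant Variables in a Bounded Degree Boolean Function. arXiv:1801.08564.
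6. S. Asmussen and D. Edwards: Collapsibility and Response Variables in Contingency Tables. Biometrika, 1983.
7. G. Montúfar and J. Rauh: Hierarchical Models as Marginals of Hierarchical Models. arXiv:1508.03606.
8. B. Lovitz and F. Petrov: A Generalization of Kruskal's Theorem on Tensor Decomposition. Forum of Mathematics, Sigma, 2023.
9. R. Kothari, M. Kovacs-Deak, D. Wang and R. Z. Yang: Rational Degree is Polynomially Related to Degree. arXiv:2601.08727.
10. E. Bombieri and W. Gubler: Heights in Diophantine Geometry. Cambridge University Press, 2006.
11. J.-H. Evertse, H. P. Schlickewei and W. M. Schmidt: Linear Equations in Variables which Lie in a Multiplicative Group. Annals of Mathematics, 2002.
12. E. Dobrowolski: On a Question of Lehmer and the Number of Irreducible Factors of a Polynomial. Acta Arithmetica, 1979.
13. A. Shpilka and I. Volkovich: On the Relation between Polynomial Identity Testing and Finding Variable Disjoint Factors. ICALP, 2010.
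14. T. Nguyen, A. Scott and P. Seymour: Asymptotic Structure. III. Excluding a Fat Tree. Preprint, 2025.
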